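# Linear-Quadratic Mean Field Games: Attainable Defects of the Stable Invariant Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant subspace method solves a discounted linear-quadratic (LQ) mean field game when the coefficient matrix of its consistency equations has $n$ eigenvalues in each open half plane and the stable subspace is a graph subspace. This paper determines how this condition can fail. We fix stabilizable dynamics and an invertible state weight, assume that the uncoupled Riccati equation has a stabilizing solution, and vary the cost coupling over all values that produce no imaginary eigenvalue. We characterize exactly the attainable dimensions of nonuniqueness and codimensions of the solvable initial means. Their sum is at most $n-1$. The graph condition follows from the eigenvalue count for every coupling if and only if the input matrix has rank one, the controllable subspace has dimension at most two, or $ABR^{-1}B^T$ is symmetric.

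## I. Introduction

In mean field game theory, approximate Nash strategies for a large population are obtained from a consistency condition on the mean field [1], [2]. For LQ models this condition is a linear forward-backward system of ordinary differential equations, which may have no solution or many solutions.

We consider the model of Chen and Huang [3]. Agent $i$ has state $x_i\in\mathbb R^n$, with dynamics and cost

$$dx_i=(Ax_i+Bu_i)dt+DdW_i,\qquad J_i=E\int_0^\infty e^{-\rho t}\big[|x_i-\Gamma x^{(N)}-\eta|_Q^2+u_i^TRu_i\big]dt .$$

Here $\rho>0$, $x^{(N)}$ is the average state, $Q$ and $R$ are symmetric, and $|z|_Q^2=z^TQz$. We assume $B\neq0$, call $(A,B,R)$ the *plant*, and write $M=BR^{-1}B^T$. A matrix is *stable* if its eigenvalues have negative real parts, and *hyperbolic* if none has zero real part. Throughout we use the standing assumption of [3]:

**(SA)** $(A,B)$ is stabilizable, $R>0$, and $\begin{bmatrix}A-\frac\rho2I&-M\\-Q&-A^T+\frac\rho2I\end{bmatrix}$ is hyperbolic.

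Under (SA), the equation $\rho\Pi=\Pi A+A^T\Pi-\Pi M\Pi+Q$ has a symmetric solution for which $\mathcal A=A-M\Pi-\frac\rho2I$ is stable [3]. The consistency equations are

$$\frac{d}{dt}\begin{bmatrix}\bar x\\ s\end{bmatrix}=\Big(H(Q\Gamma)+\frac\rho2I\Big)\begin{bmatrix}\bar x\\ s\end{bmatrix}+\begin{bmatrix}0\\Q\eta\end{bmatrix},\qquad H(G)=\begin{bmatrix}\mathcal A&-M\\G&-\mathcal A^T\end{bmatrix},\tag{1}$$

with $\bar x(0)=x_0$. A *solution* is one for which $e^{-\rho t/2}(\bar x,s)$ decays exponentially.

It is shown in [3] that (1) has a unique solution under the following condition.

**(H0)** $H(Q\Gamma)$ has $n$ eigenvalues in each open half plane, and its stable subspace is the graph of a linear map $x\mapsto s$.

For the social optimization problem of [3], the coefficient matrix is Hamiltonian, and hyperbolicity alone implies both parts of (H0). For the game, $Q\Gamma$ need not be symmetric, and both parts are assumed. This raises two questions. When can the graph condition be removed? When (H0) fails, how large can the failure be?

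Earlier work gives criteria for a model whose data are all specified. For LQ mean field games, sufficient conditions appear in [1], [4], and Huang and Zhou [5] characterize when the associated nonsymmetric algebraic Riccati equation has a stabilizing solution. An eigenvalue count together with a rank condition also governs open-loop Nash games [6] and rational expectations models [7]. For the latter, existence and uniqueness have been expressed through winding numbers and Wiener–Hopf indices [8], [9]. We study the inverse problem: for a given plant, which outcomes can the coupling produce? We know of no earlier solution of this problem.

### A. Approach and Contributions

Let $\alpha$ be the dimension of the solution set of (1) when it is nonempty. Let $\beta$ be the codimension of the set of $x_0$ for which it is nonempty. We split these numbers into sequences $(\alpha_j)$ and $(\beta_j)$ along the controllability structure of the plant. Assume (SA), let $Q$ be invertible, and let $\Gamma$ range over the couplings for which $H(Q\Gamma)$ is hyperbolic. We prove the following.

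1. The attainable sequences are exactly those satisfying three conditions (Theorem 7). Two involve only the controllability indices. The third involves certain skew-symmetric matrices of the plant, and it reduces to a parity rule when these have simple eigenvalues.
2. We always have $\alpha+\beta\le n_c-1$, where $n_c$ is the dimension of the controllable subspace. The bound is attained for every plant with $AM$ not symmetric (Corollary 9).
3. The graph condition can be removed from (H0) exactly when $\operatorname{rank}B=1$, $n_c\le2$, or $AM$ is symmetric (Corollary 10). For every other plant, some coupling has the right eigenvalue count, no solution for almost every $x_0$, and a line of solutions for each remaining $x_0$.

The classification is in the spirit of Rosenbrock's theorem on state feedback [10], and the construction uses Brunovský coordinates [11]. The two sequences are modelled on the state space description of Wiener–Hopf indices [12]. The rank one case of item 3 corresponds to the classical fact that a scalar symbol with winding number zero has a canonical factorization. The proofs use no factorization theory.

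Section II derives the restrictions on the two sequences. Section III constructs a coupling for every pair that satisfies them. Section IV applies the classification to (H0). Section V gives examples, and Section VI concludes.

## II. Restrictions on the Stable Subspace

### A. Preliminaries on the Plant

System (1) depends on $B$ and $R$ only through $M$. We may therefore take $R=I$ and $M=BB^T$, where $B$ has full column rank $m$. For $j\ge1$, set

$$\varphi_j=B^T(A^T)^{j-1},\qquad L_0=\mathbb R^n,\qquad L_j=L_{j-1}\cap\ker\varphi_j,\qquad U_j=\varphi_jL_{j-1}.$$

Then $\mathbb R^m=U_1\supset U_2\supset\cdots$. The number $r_j=\dim U_j$ counts the controllability indices $k_1\ge\dots\ge k_m$ that are at least $j$, and $\sum_jr_j=n_c$. Let $Z_j=U_j\ominus U_{j+1}$ be the orthogonal complement of $U_{j+1}$ in $U_j$.

For $c,c'\in L_{j-1}$, define

$$\omega_j(c,c')=\langle\varphi_jc,\varphi_{j+1}c'\rangle-\langle\varphi_{j+1}c,\varphi_jc'\rangle .$$

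If $\varphi_jc$ and $\varphi_jc'$ lie in $Z_j$, this number depends only on those two vectors, because $\varphi_{j+1}L_j\perp Z_j$. Hence

$$\langle\varphi_jc,\Omega_j\varphi_jc'\rangle=\omega_j(c,c')$$

defines a skew-symmetric operator $\Omega_j$ on $Z_j$. For example, $B=I$ gives $\Omega_1=A^T-A$. Since $\omega_1(c,c')=c^T(MA^T-AM)c'$, we have

$$AM\text{ is symmetric}\iff r_2=0\text{ and }\Omega_1=0.\tag{2}$$

Replacing $A$ by $\mathcal A$ changes neither $L_j$ nor the restriction of $\varphi_j$ to $L_{j-1}$. On $L_{j-1}$ it changes $\varphi_{j+1}$ by $-(B^T\Pi B+\frac{j\rho}2I)\varphi_j$, which cancels in $\omega_j$. So $U_j$ and $\Omega_j$ are unchanged, and from now on we form $\varphi_j$ with $\mathcal A$.

### B. The Defect Sequences

**Definition 1.** For an invariant subspace $V$ of $H(G)$, let

$$X=\{s:(0,s)\in V\},\qquad Y=\{w:w^Tx=0\text{ for all }(x,s)\in V\},$$

and put $X_j=\varphi_j(X\cap L_{j-1})$ and $Y_j=\varphi_j(Y\cap L_{j-1})$. The *defects* of $V$ are $\alpha=\dim X$ and $\beta=\dim Y$. Its *defect sequences* are $\alpha_j=\dim X_j$ and $\beta_j=\dim Y_j$. We write

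$$\delta_j=r_j-\alpha_j-\beta_j.$$

The defects and defect sequences of $H(G)$ are those of its stable subspace.

**Lemma 2.** *Let $\alpha,\beta$ be the defects of $H(Q\Gamma)$. The initial means for which (1) is solvable form an affine subspace of codimension $\beta$. For each of them, the solutions form an affine space of dimension $\alpha$. The matrix $H(Q\Gamma)$ has $n+\alpha-\beta$ stable eigenvalues, and (H0) holds if and only if it is hyperbolic and $\alpha=\beta=0$.*

*Proof.* The function $z=e^{-\rho t/2}(\bar x,s)$ satisfies $\dot z=Hz+e^{-\rho t/2}(0,Q\eta)$. This equation has a particular solution equal to $e^{-\rho t/2}$ times a polynomial. All exponentially decaying solutions are obtained by adding $e^{Ht}v$, with $v$ in the stable subspace $V$. The projection $(x,s)\mapsto x$ on $V$ has kernel $\{0\}\times X$ and image $Y^\perp$. ∎

*Remark 1.* The solution with $v=(0,s)$ changes none of the first $j$ derivatives of $\bar x$ at $t=0$ exactly when $s\in L_j$. Thus $(\alpha_j)$ records the order at which different equilibria separate.

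It suffices to study controllable plants. In a Kalman decomposition, write $x=(x_c,x_u)$ and $s=(s_c,s_u)$. In the order $x_u,(x_c,s_c),s_u$, the matrix $H(G)$ is block triangular. Its diagonal blocks are a stable matrix $\mathcal A_u$, the matrix $H_c(G_{cc})$ of the controllable part, and $-\mathcal A_u^T$.

The stable subspace therefore projects onto the $x_u$ space, and its part with $x_u=0$ projects bijectively onto the stable subspace of $H_c$. So $s\mapsto s_c$ maps $X$ and $Y$ bijectively onto their counterparts for $H_c$. Since $\varphi_js$ depends only on $s_c$, the defect sequences agree.

For the rest of Sections II and III we assume that $(A,B)$ is controllable. Then $L_n=0$, $\alpha=\sum\alpha_j$ and $\beta=\sum\beta_j$.

### C. Necessary Conditions

**Lemma 3.** *Every invariant subspace $V$ of $H(G)$ has the following properties.*

*(i) $X_{j+1}\subset X_j\subset U_j$, $Y_{j+1}\subset Y_j\subset U_j$, and $X_1\perp Y_1$. In particular, $\delta_j\ge0$.*

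*(ii) If $w\in Y\cap L_{i-1}$ and $s\in X\cap L_{j-1}$, then $\langle\varphi_iw,\varphi_{j+1}s\rangle=\langle\varphi_{i+1}w,\varphi_js\rangle$.*

*(iii) If $\delta_{j+1}=0$, then $P^+=X_j\ominus X_{j+1}$ and $P^-=Y_j\ominus Y_{j+1}$ are orthogonal subspaces of $Z_j$, and $\Omega_jP^+\perp P^-$.*

*(iv) If $X+Y=\mathbb R^n$, then $H(G)|_V$ has trace zero.*

*Proof.* For $s\in X$, the first components of $H(0,s)$ and $H^2(0,s)$ lie in $Y^\perp$. Hence

$$w^TMs=0,\qquad w^T(M\mathcal A^T-\mathcal AM)s=0\qquad(s\in X,\ w\in Y).\tag{3}$$

If $s\in X$ and $B^Ts=0$, then $H(0,s)=(0,-\mathcal A^Ts)$, so $\mathcal A^Ts\in X$. If $w\in Y$ and $B^Tw=0$, then $0=w^T(\mathcal Ax-Ms)=(\mathcal A^Tw)^Tx$ for all $(x,s)\in V$, so $\mathcal A^Tw\in Y$. These facts and the first identity in (3) give (i).

The second identity in (3), applied to $(\mathcal A^T)^{i-1}w$ and $(\mathcal A^T)^{j-1}s$, gives (ii). If $\delta_{j+1}=0$, then $U_{j+1}=X_{j+1}\oplus Y_{j+1}$, and (iii) follows from (i) and (ii).

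In (iv), the sum is direct because $\alpha+\beta\le n$ by (i). Make a change of coordinates $x\to Tx$, $s\to T^{-T}s$ so that $X=\{s_2=0\}$ and $Y=\{w_1=0\}$. By (3), $M=\operatorname{diag}(M_1,M_2)$. Also $V=\{x_2=0,\ s_2=K_0x_1\}$ for some matrix $K_0$. In the coordinates $(x_1,s_1)$ on $V$, the restriction of $H$ is $\begin{bmatrix}\mathcal A_{11}&-M_1\\ *&-\mathcal A_{11}^T\end{bmatrix}$, which has trace zero. ∎

Part (iv) is the source of the remaining restrictions, since a stable matrix has negative trace.

**Definition 4.** Let $(\alpha_j)_{j\ge1}$ and $(\beta_j)_{j\ge1}$ be nonincreasing sequences of nonnegative integers. Put $\delta_j=r_j-\alpha_j-\beta_j$, $\alpha_0=\alpha_1$ and $\beta_0=\beta_1$. A level $j\ge1$ is *$\alpha$-critical* if

$$\alpha_{j-1}=\alpha_j>0=\alpha_{j+1}\qquad\text{and}\qquad\delta_i=0\ \text{ for all }i\le j+1\text{ with }i\ne j.$$

A *$\beta$-critical* level is defined in the same way. The pair of sequences is *admissible* if the following hold.

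**(C1)** $\delta_j\ge0$ for all $j$.

**(C2)** If $\alpha_1>0$ and $a=\max\{j:\alpha_j>0\}$, then $\delta_1+\dots+\delta_{a+1}>0$. The same holds for $(\beta_j)$.

**(C3)** For each $j\geq1$ with $\delta_{j+1}=0$, there are orthogonal subspaces $P^+,P^-$ of $Z_j$ with

$$\dim P^+=\alpha_j-\alpha_{j+1},\qquad\dim P^-=\beta_j-\beta_{j+1},\qquad\Omega_jP^+\perp P^-,$$

such that $P^+$ is not $\Omega_j$-invariant if $j$ is $\alpha$-critical, and $P^-$ is not $\Omega_j$-invariant if $j$ is $\beta$-critical.

**Proposition 5.** *If $H(G)$ is hyperbolic, its defect sequences are admissible.*

*Proof.* Lemma 3 gives (C1), and it gives (C3) apart from the statements on critical levels.

The pairing $[(x,s),(x',s')]=s'^Tx-x'^Ts$ satisfies $[H(G)z,z']=-[z,H(G^T)z']$. So the annihilator of the stable subspace $V$ of $H(G)$ is the stable subspace of $H(G^T)$. Passing to the annihilator exchanges $X$ and $Y$. It therefore suffices to prove the remaining statements for $(\alpha_j)$. Let $X\ne0$, and let $a$ be as in (C2), so that $X\cap L_a=0$.

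We use two observations. First, $\delta_j=0$ means

$$L_{j-1}=(X\cap L_{j-1})+(Y\cap L_{j-1})+L_j.\tag{4}$$

Second, no subspace $L$ satisfies

$$B^TL=0,\qquad\mathcal A^TL\subset Y+L,\qquad X+Y+L=\mathbb R^n.\tag{5}$$

Indeed, the first two conditions make $V'=\{(x,s)\in V:x\perp L\}$ invariant. This subspace contains $\{0\}\times X$, and $Y+L$ annihilates its first components. By Lemma 3(iv), $H|_{V'}$ would have trace zero, which contradicts stability.

If $\delta_1=\dots=\delta_{a+1}=0$, then (4) shows that $L=L_{a+1}$ satisfies (5). This proves (C2).

Now suppose that $a$ is $\alpha$-critical and that $P^+=X_a$ is $\Omega_a$-invariant. Put

$$L=\{c\in L_{a-1}:\varphi_ac\perp X_a\}.$$

Then $L_{a-1}=(X\cap L_{a-1})+L$, and (4) gives $X+Y+L=\mathbb R^n$. We claim that

$$\omega_a(s,c)=0\qquad(s\in X\cap L_{a-1},\ c\in L).\tag{6}$$

Since $U_{a+1}=Y_{a+1}\subset Y_a$, there is $w\in Y\cap L_{a-1}$ with $\varphi_a(c-w)\in Z_a\ominus X_a$. Then $\omega_a(s,c-w)=0$ by invariance, and $\omega_a(s,w)=0$ by Lemma 3(ii). This proves (6).

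If $a=1$, then $L=(MX)^\perp$, and (6) says that $(M\mathcal A^T-\mathcal AM)X\subset MX$. Put $V'=(\{0\}\times X)+H(\{0\}\times X)$. For $s\in X$, the vector $H^2(0,s)$ has the same first component as an element of $H(\{0\}\times X)$. Their difference lies in $\{0\}\times X$, so $V'$ is invariant. Its first components are annihilated by $L$, and $X+L=\mathbb R^n$. Lemma 3(iv) again contradicts stability.

If $a\ge2$, then $B^TL=0$. Let $c\in L$. By (4) at level $a-1$,

$$\mathcal A^Tc=s+w+c',\qquad s\in X\cap L_{a-2},\quad w\in Y\cap L_{a-2},\quad c'\in L.$$

Applying $\varphi_{a-1}$ gives $\varphi_ac=\varphi_{a-1}s+\varphi_{a-1}w$. The vector $\varphi_{a-1}s$ lies in $X_{a-1}=X_a$, so it is orthogonal to the other two and must vanish. Thus $s\in L_{a-1}$ and $\varphi_{a-1}w=\varphi_ac$.

Next apply $\varphi_a$ and take the inner product with $\varphi_as$. Using Lemma 3(ii) and (6), we get

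$$|\varphi_as|^2=\langle\varphi_{a+1}c,\varphi_as\rangle-\langle\varphi_aw,\varphi_as\rangle=\langle\varphi_{a+1}c,\varphi_as\rangle-\langle\varphi_ac,\varphi_{a+1}s\rangle=\omega_a(s,c)=0.$$

So $s\in X\cap L_a=0$. Hence $L$ satisfies (5), a contradiction. ∎

## III. Construction of the Coupling

### A. A Stabilization Lemma

The next lemma concerns static output feedback at the boundary of Kimura's dimension condition [13], where the trace cannot be moved. Its proof uses the familiar device of assigning one eigenvector at a time.

**Lemma 6.** *Let $F_1,F_2,E$ be real matrices of sizes $n_1\times n_1$, $n_2\times n_2$ and $n_1\times n_2$, with $n_1,n_2\ge1$. Suppose that $(F_1,E)$ is stabilizable, with controllable subspace $\mathcal C$, that $(E,F_2)$ is observable, and that $\operatorname{tr}F_1|_{\mathcal C}+\operatorname{tr}F_2<0$. Then $\begin{bmatrix}F_1&E\\G&F_2\end{bmatrix}$ is stable for some real $G$.*

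*Proof.* The subspace $\mathcal C\times\mathbb R^{n_2}$ is invariant and has a stable quotient. So we may assume that $(F_1,E)$ is controllable. We use induction on $n_1+n_2$. By transposing and exchanging the blocks, we may assume $n_1\ge n_2$. If $\operatorname{rank}E=n_1$, we choose bases with $E=I$.

Conjugation by $\begin{bmatrix}I&0\\K&I\end{bmatrix}$ replaces $(F_1,F_2)$ by $(F_1+EK,F_2-KE)$. It preserves the hypotheses and leaves the lower left block free.

If $E=I$ and $F_1+F_2=\gamma I$, then $\gamma<0$. Taking $K=-F_1$, we can reach the stable matrix $\begin{bmatrix}0&I\\-I&\gamma I\end{bmatrix}$. This covers $n_1=1$.

In the other cases $n_1\ge2$. Choose $\mu\in(\operatorname{tr}F_1+\operatorname{tr}F_2,0)$ outside the spectrum of $F_1$. Choose $s$ so that $x=(\mu I-F_1)^{-1}Es$ is nonzero and has the following property.

- If $\operatorname{rank}E<n_1$, then $x\notin\operatorname{im}E$. This is possible because $\operatorname{im}E$ is not $F_1$-invariant.
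- If $E=I$, then $x$ is not an eigenvector of $F_1+F_2$.

After a conjugation with $Kx=s$, we have $F_1x=\mu x$. Require $Gx=0$. Then $(x,0)$ is an eigenvector with eigenvalue $\mu$. The quotient matrix has the same form, with a free lower left block, a controllable first pair, and negative trace.

Its second pair is observable. Otherwise some complex eigenvector $\sigma$ of $F_2$ has $E\sigma=\gamma x$, and $\gamma\ne0$ because $(E,F_2)$ is observable. Then $x\in\operatorname{im}E$, so $E=I$. But then $x$ is an eigenvector of both $F_1$ and $F_2$, contrary to its choice. The induction hypothesis now applies. ∎

### B. The Classification

**Theorem 7.** *Assume (SA), and let $Q$ be invertible. Let $(\alpha_j)$ and $(\beta_j)$ be nonincreasing sequences of nonnegative integers. There exists $\Gamma$ such that $H(Q\Gamma)$ is hyperbolic with these defect sequences if and only if the pair is admissible. The necessity also holds for singular $Q$.*

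*Proof.* Necessity is Proposition 5. For sufficiency we construct $G$ and take $\Gamma=Q^{-1}G$. Write $\alpha=\sum\alpha_j$ and $\beta=\sum\beta_j$. Steps 1–5 build an invariant subspace with the required sequences, and Step 6 makes it the stable subspace.

**Step 1: signs and a basis.** Define $\ell_1\ge\dots\ge\ell_m\ge0$ by $\#\{i:\ell_i\ge j\}=\alpha_j+\beta_j$. By (C1), $d_i=k_i-\ell_i\ge0$. Call $i$ *full* if $d_i=0$. For $j\ge1$,

$$k_i=j\iff r_{j+1}<i\le r_j,\qquad\ell_i=j\iff r_{j+1}-\delta_{j+1}<i\le r_j-\delta_j.$$

Among the indices with $\ell_i=j\ge1$, we place $n_+=\alpha_j-\alpha_{j+1}$ in a set $I_+$ and the other $n_-=\beta_j-\beta_{j+1}$ in a set $I_-$. We also choose an orthonormal basis $e_1,\dots,e_m$ of $\mathbb R^m$ with $e_i\in Z_{k_i}$. We make these choices so that

$$\langle e_l,\Omega_je_i\rangle=0\quad\text{if }i\in I_+\text{ and }l\in I_-\text{ are full and }k_i=k_l=j.\tag{7}$$

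Each level $j$ is treated separately. Put $z=\dim Z_j$.

- Suppose $\delta_{j+1}=0$. All indices with $\ell_i=j$ are full. Assign to them orthonormal bases of the subspaces $P^\pm$ in (C3), and complete to a basis of $Z_j$.
- Suppose $\delta_{j+1}>0$ and $\delta_j>0$. Choose the signs arbitrarily. If $z>0$, some index with $k_i=j$ is not full. Take an orthonormal basis in which $\Omega_j$ is tridiagonal. Assign its first vectors to the full indices in $I_+$ and its last vectors to those in $I_-$.
- Suppose $\delta_{j+1}>0=\delta_j$. All $z$ indices with $k_i=j$ are full, and $n_++n_->z$. If $n_+n_-z=0$, then (7) is empty. Otherwise the number of these $z$ indices placed in $I_+$ can be any integer from $\max(0,z-n_-)$ to $\min(n_+,z)$. This range contains an even number. Use an invariant subspace of $\Omega_j$ of that dimension, and its orthogonal complement.

From now on $(e_i)$ is the standard basis of $\mathbb R^m$.

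**Step 2: polynomial coordinates.** Choose $c_i\in L_{k_i-1}$ with $\varphi_{k_i}c_i=e_i$. The vectors $(\mathcal A^T)^lc_i$, $0\le l<k_i$, form a basis of $\mathbb R^n$. We identify $\sum_ip_i(\mathcal A^T)c_i$ with the polynomial vector $p(\lambda)=(p_i(\lambda))$, where $\deg p_i<k_i$. The variable $x$ is given the dual coordinates.

For a polynomial vector or matrix, the superscript $[j]$ denotes the array of coefficients of $\lambda^{k_i-j}$ in row $i$. Then $B^Tp=p^{[1]}$. More generally, $L_j$ is defined by $p^{[1]}=\dots=p^{[j]}=0$, and $\varphi_jp=p^{[j]}$ on $L_{j-1}$.

Call an $m\times m$ polynomial matrix $\Delta$ *monic* if row $i$ has degree at most $k_i$ and $\Delta^{[0]}=I$. It defines the block companion operator

$$S_\Delta p=\lambda p-\Delta p^{[1]},$$

whose characteristic polynomial is $\det\Delta$. We have $\mathcal A^T=S_{\Delta_{\mathcal A}}$ for a monic $\Delta_{\mathcal A}$ with $\Delta_{\mathcal A}^{[1]}e_i=-B^T(\mathcal A^T)^{k_i}c_i$. Put

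$$\Sigma=\Delta_{\mathcal A}^{[1]}-(\Delta_{\mathcal A}^{[1]})^T.$$

The diagonal block of $\Sigma$ on $Z_j$ is $-\Omega_j$.

For $\varepsilon>0$, conjugating $\varepsilon H(G)$ by $\operatorname{diag}(I,\varepsilon I)$ gives the matrix $H(\varepsilon^2G)$ formed with $\varepsilon\mathcal A$. Hence $\mathcal A$ and $\varepsilon\mathcal A$ have the same attainable sequences. Replacing $\mathcal A$ by $\varepsilon\mathcal A$ and $c_i$ by $\varepsilon^{1-k_i}c_i$ multiplies $\Sigma$ and each $\Omega_j$ by $\varepsilon$. We will carry out the construction for $\varepsilon\mathcal A$ with $\varepsilon$ small.

**Step 3: a reference model.** Let $\Lambda=\operatorname{diag}(\lambda^{\ell_i}(\lambda+1)^{d_i})$ and $d=\sum d_i$. We construct an orthonormal basis $(f_i)$ and monic matrices $\Delta^0_\pm$ with three properties.

(a) $(\Delta_\pm^0)^{[1]}=\operatorname{diag}(d_i)$ and $\det\Delta_\pm^0=\lambda^{\alpha+\beta}(\lambda+1)^d$.

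(b) $\Delta_\pm^0f_i=\lambda^{\ell_i}\psi_i^\pm$ for polynomial vectors $\psi_i^\pm$. For each sign, the vectors $\psi_1^\pm(0),\dots,\psi_m^\pm(0)$ are linearly independent.

(c) If $\alpha>0$, then either some $v\in\ker\Delta_-^0(-1)$ is not orthogonal to $\operatorname{span}\{f_i:i\in I_+\}$, or there is an $\alpha$-critical level and $f_i=e_i$ for all $i$. The same holds with the signs, and $\alpha$ and $\beta$, exchanged.

Unless stated otherwise, we take $f_i=e_i$ and $\Delta_\pm^0=\Lambda$.

*Case A: there are indices $g,h$ of opposite signs with $\ell_g=\ell_h$ and $g$ not full.* If $h$ is not full either, then $v=e_g$ and $v=e_h$ give (c) for the two signs. If $h$ is full, set

$$f_h=(e_h+e_g)/\sqrt2,\qquad f_g=(e_h-e_g)/\sqrt2.\tag{8}$$

Then $\psi_i^\pm(0)=f_i$, and $v=e_g$ gives (c) for both signs.

*Case B: there is no such pair.* We describe $\Delta_-^0$; the choice of $\Delta_+^0$ is symmetric. If $\alpha=0$, nothing is needed. If some $i\in I_+$ is not full, take $v=e_i$.

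Suppose then that $I_+$ is nonempty and all its indices are full. Let $a$ be as in (C2), and let $t+1$ be the first level with $\delta_{t+1}>0$. By (C2), $t\le a$. The index $g=r_{t+1}$ has $\ell_g=t<k_g$, so $g\notin I_+$. Since we are not in Case A, no $i\in I_+$ has $\ell_i=t$. Hence $\alpha_t=\alpha_{t+1}$ and $a\ge t+1$.

Also $\delta_{a+1}=0$. Otherwise the first index with $\ell_i=a$ would not be full, and we would be in Case A.

If $a=t+1$, then $a$ is $\alpha$-critical and (c) holds. If $a\ge t+2$, choose $h\in I_+$ with $k_h=a$ and put

$$\Delta_-^0=\Lambda+\lambda^te_he_g^T.$$

Properties (a) and (b) still hold, and $v=e_g-(-1)^{a-t}e_h$ gives (c).

**Step 4: correction of the reference model.** We find constant matrices $T_\pm$ such that

$$T_+-T_-^T=\Sigma,\qquad T_\pm f_i\in U_{\ell_i+1}\quad(i\in I_\pm).\tag{9}$$

Write $\sigma_i=T_\pm f_i$ for $i\in I_\pm$. In the basis $(f_i)$, these vectors prescribe the columns of $T_+$ indexed by $I_+$ and its rows indexed by $I_-$. The prescriptions agree exactly when

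$$\langle f_l,\sigma_i\rangle-\langle f_i,\sigma_l\rangle=\langle f_l,\Sigma f_i\rangle\qquad(i\in I_+,\ l\in I_-).\tag{10}$$

Start with all $\sigma_i=0$. We show that each equation in (10) either holds already or can be adjusted without changing the others.

First let $f_i=e_i$ and $f_l=e_l$. If $k_l>\ell_i$, add a multiple of $e_l$ to $\sigma_i$. If instead $k_i>\ell_l$, add a multiple of $e_i$ to $\sigma_l$. If neither holds, then $i$ and $l$ are full and $k_i=k_l$, so the right side vanishes by (7).

It remains to treat the equations affected by (8). By symmetry, let $h\in I_+$ and $g\in I_-$. Recall that $k_h=\ell_h=\ell_g<k_g$.

- For $(h,l)$ with $l\ne g$, add a multiple of $e_l$ to $\sigma_h$ if $k_l>\ell_h$. Otherwise add a multiple of $e_g$ to $\sigma_l$.
- For $(i,g)$, add a multiple of $e_i$ to $\sigma_g$ if $k_i>\ell_g$. Otherwise add a multiple of $e_g$ to $\sigma_i$.

Each added vector lies in the subspace required by (9) and affects only the intended equation. So (9) is solvable. Define

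$$\Delta_\pm=\Delta_\pm^0+\varepsilon\operatorname{diag}(\lambda^{k_i-1})T_\pm .$$

These matrices are monic, and $\Delta_+^{[1]}-(\Delta_-^{[1]})^T=\varepsilon\Sigma$. For $i\in I_\pm$, the vector $\Delta_\pm f_i$ is divisible by $\lambda^{\ell_i}$.

**Step 5: the invariant subspace.** From here on, $\mathcal A$ and $\Delta_{\mathcal A}$ refer to the scaled plant. The matrices $K_\pm=\Delta_\pm-\Delta_{\mathcal A}$ are linear maps from $\mathbb R^m$ to $\mathbb R^n$. By Step 4, $B^TK_+=(B^TK_-)^T$. If $B^\dagger$ is a left inverse of $B$, then

$$K=K_+B^\dagger+(B^\dagger)^TK_-^T-(B^\dagger)^TB^TK_+B^\dagger$$

satisfies $KB=K_+$ and $K^TB=K_-$. Put $A_-=\mathcal A-MK$ and $A_+=\mathcal A-MK^T$, so that $A_\pm^T=S_{\Delta_\pm}$. Conjugation by $\begin{bmatrix}I&0\\K&I\end{bmatrix}$ turns $H(G)$ into

$$H'=\begin{bmatrix}A_-&-M\\G'&-A_+^T\end{bmatrix},$$

where $G'$ ranges over all matrices as $G$ does. This conjugation does not change the spaces $X,Y$ of an invariant subspace. Define

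$$X=\operatorname{span}\{\lambda^{-j}\Delta_+f_i:i\in I_+,\ 1\le j\le\ell_i\},\qquad Y=\operatorname{span}\{\lambda^{-j}\Delta_-f_i:i\in I_-,\ 1\le j\le\ell_i\}.$$

The vector $\lambda^{-j}\Delta_\pm f_i$ lies in $L_{j-1}$, and its image under $\varphi_j$ is $f_i$. Hence these vectors are bases of $X$ and $Y$, and

$$X_j=\operatorname{span}\{f_i:i\in I_+,\ \ell_i\ge j\},\qquad Y_j=\operatorname{span}\{f_i:i\in I_-,\ \ell_i\ge j\}.$$

These spaces have the prescribed dimensions, and $MX\subset Y^\perp$. The operator $A_+^T$ leaves $X$ invariant and is nilpotent on it. The same holds for $A_-^T$ on $Y$.

Let $G_+:Y^\perp\to X$ and $G_-:X^\perp\to Y$ be arbitrary linear maps. Extend them to $\mathbb R^n$ with values in $X$ and $Y$, and put $G'=G_++G_-^T$. Then $V=Y^\perp\times X$ is invariant under $H'$. Define

$$H_+=\begin{bmatrix}A_-|_{Y^\perp}&-M|_X\\G_+&-A_+^T|_X\end{bmatrix},\qquad H_-=\begin{bmatrix}A_+|_{X^\perp}&-M|_Y\\G_-&-A_-^T|_Y\end{bmatrix}.$$

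The restriction of $H'$ to $V$ is $H_+$. The pairing in the proof of Proposition 5 identifies $X^\perp\times Y$ with the dual of $\mathbb R^{2n}/V$, and the map induced by $H'$ on this quotient is $-H_-^T$. It remains to make $H_+$ and $H_-$ stable. The maps $G_\pm$ can be chosen independently, so by symmetry we treat only $H_+$.

**Step 6: stability.** Put $F_1=A_-|_{Y^\perp}$, $E=-M|_X$ and $F_2=-A_+^T|_X$. In the coordinates of Step 2, these maps and their domains are determined by $\Delta_\pm$. They extend continuously to $\varepsilon=0$.

The characteristic polynomial of $F_1$ is $\lambda^{-\beta}\det\Delta_-$. By (a), as $\varepsilon\to0$, exactly $\alpha$ of its eigenvalues tend to $0$ and the others tend to $-1$. If $\alpha=0$, then $H_+=F_1$ is stable for small $\varepsilon$.

Let $\alpha>0$. We verify the hypotheses of Lemma 6. We have $\operatorname{tr}F_2=0$. The pair $(E,F_2)$ is observable, because an $A_+^T$-invariant subspace of $\ker B^T$ is $\mathcal A^T$-invariant and hence zero.

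At $\varepsilon=0$, the eigenvalue $0$ of $(F_1,E)$ is controllable. To see this, suppose that $S_{\Delta_-^0}p\in Y$ and $p^{[1]}\perp f_i$ for all $i\in I_+$. Then

$$\lambda p=\sum_{i\notin I_+}q_i(\lambda)\psi_i^-(\lambda),\qquad\deg q_i\le\ell_i.$$

By (b), every $q_i(0)$ is zero, so $p\in Y$. This is the Hautus test at $0$. By continuity, for small $\varepsilon$ all uncontrollable eigenvalues are near $-1$, so $(F_1,E)$ is stabilizable.

Let $\mathcal C$ be the controllable subspace of $(F_1,E)$. Then $F_1|_{\mathcal C}$ has $\alpha$ eigenvalues near $0$ and $\dim\mathcal C-\alpha$ eigenvalues near $-1$. Its trace is therefore negative for small $\varepsilon$, provided that $\dim\mathcal C>\alpha$. We deduce this inequality from (c).

In the first alternative of (c), put $p=\Delta_-^0v/(\lambda+1)$. Then $p^{[1]}=v$ and $S_{\Delta_-^0}p=-p$, and $p$ does not annihilate $MX$. So at $\varepsilon=0$ the restriction $F_1|_{\mathcal C}$ also has the eigenvalue $-1$, and $\dim\mathcal C>\alpha$. This rank inequality persists for small $\varepsilon$.

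In the second alternative, let $a$ be the $\alpha$-critical level, and suppose that $\dim\mathcal C=\alpha$ for some $\varepsilon>0$. The subspace $\mathcal C\times X$ is invariant under $H'$ when $G'=0$. Its defects sum to $n$, so all its numbers $\delta_j$ vanish. By Lemma 3(iii), $X_a$ is then $\Omega_a$-invariant. But $X_a$ is the subspace $P^+$ chosen in Step 1, which is not invariant by (C3). This is a contradiction.

Lemma 6 now gives $G_+$ with $H_+$ stable. The same argument gives $G_-$ with $H_-$ stable, for a common small $\varepsilon$. Hence $H'$ is hyperbolic with stable subspace $V$, and $V$ has the prescribed defect sequences. ∎

Condition (C3) has a simple form when the $\Omega_j$ have no repeated eigenvalues.

**Corollary 8.** *Suppose that every $\Omega_j$ has simple eigenvalues. Then (C3) may be replaced in Theorem 7 by the following rule: if $\delta_j=\delta_{j+1}=0$, then $\alpha_j-\alpha_{j+1}$ and $\beta_j-\beta_{j+1}$ are not both odd.*

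*Proof.* Assume (C1) and (C2), and let $\delta_{j+1}=0$. The two dimensions in (C3) sum to $\dim Z_j-\delta_j$.

Suppose $\delta_j>0$. Since $\Omega_j$ has a cyclic vector, it is tridiagonal with nonzero off-diagonal entries in some orthonormal basis. The spans of the first and of the last basis vectors satisfy (C3).

Suppose $\delta_j=0$. By (C2), the level is not critical, so (C3) asks for complementary invariant subspaces. They exist if one of the dimensions is even. If both are odd, then $\dim Z_j$ is even. In that case $\Omega_j$ is invertible and has no invariant subspace of odd dimension. ∎

## IV. Application to Condition (H0)

In this section the plant is only assumed to be stabilizable.

**Corollary 9.** *Assume (SA). If $H(Q\Gamma)$ is hyperbolic, then $\alpha+\beta\le n_c-1$. If $Q$ is invertible and $AM$ is not symmetric, equality holds for some such $\Gamma$.*

*Proof.* We have $n_c-\alpha-\beta=\sum_j\delta_j$. This is positive by (C1) and (C2) when $\alpha+\beta>0$, and $n_c\ge1$ covers the other case.

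For equality, take $\beta_j=0$ for all $j$, $\alpha_j=r_j$ for $j\ne k_1$, and $\alpha_{k_1}=r_{k_1}-1$. Conditions (C1) and (C2) hold. Since $P^-=0$, condition (C3) matters only at a critical level, and such a level requires $k_1=1$. In that case $\Omega_1\ne0$ by (2), so $Z_1$ has a hyperplane that is not invariant. ∎

*Remark 2.* Hyperbolicity cannot be omitted. The scalar coefficient matrix in [3, Example 2] also arises in (1), with $\Gamma=1$. It has a double zero eigenvalue, and $\beta=n=1$.

**Corollary 10.** *Assume (SA), and let $Q$ be invertible. The following are equivalent.*

*(i) Condition (H0) holds for every $\Gamma$ for which $H(Q\Gamma)$ has $n$ eigenvalues in each open half plane.*

*(ii) $\operatorname{rank}B=1$, or $n_c\le2$, or $AM$ is symmetric.*

*If (ii) fails, some $\Gamma$ makes $H(Q\Gamma)$ hyperbolic with $\alpha=\beta=1$. The implication from (ii) to (i) also holds for singular $Q$.*

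*Proof.* By Lemma 2, the eigenvalue count means that $H(Q\Gamma)$ is hyperbolic and $\alpha=\beta$. If $m=1$, then $\alpha_1+\beta_1\le1$ by (C1). If $n_c\le2$, then $\alpha+\beta\le1$ by Corollary 9. If $AM$ is symmetric and $\alpha>0$, then level $1$ is $\alpha$-critical and $\Omega_1=0$ by (2), which contradicts (C3). In each case $\alpha=\beta=0$.

Suppose that (ii) fails. Take $\alpha_1=\beta_1=1$ and all later terms zero. If $r_2>0$, this pair is admissible because $\delta_1\ge0$ and $\delta_2>0$.

If $r_2=0$, then $m=n_c\ge3$, so $\delta_1>0$. Also $\Omega_1\ne0$ by (2). For (C3) we need orthonormal vectors $u,v$ outside $\ker\Omega_1$ with $\langle v,\Omega_1u\rangle=0$. If $\operatorname{rank}\Omega_1\ge4$, take them from two orthogonal invariant planes in $\operatorname{im}\Omega_1$. If $\operatorname{rank}\Omega_1=2$, take $(y\pm z)/\sqrt2$, with unit vectors $y\in\operatorname{im}\Omega_1$ and $z\in\ker\Omega_1$. Theorem 7 completes the proof. ∎

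In particular, the invertibility of $U_{11}$, which is checked numerically in [3, Example 6], follows from the eigenvalues computed there.

## V. Examples

*Example 1.* This example shows the failure of the graph condition in the smallest possible dimension. Take $\rho=2$, $B=Q=R=I_3$, $\eta=0$, and

$$A=\begin{bmatrix}1&1&0\\0&1&1\\0&0&1\end{bmatrix},\qquad\Gamma=\begin{bmatrix}2&0&0\\-1&1&0\\1&1&3\end{bmatrix}.$$

Put $J=A-I$, $y=e^{-t}\bar x$ and $p=e^{-t}(\Pi\bar x+s)$. Then (1) becomes $\dot y=Jy-p$, $\dot p=(\Gamma-I)y-J^Tp$. Eliminating $p$ gives $P(d/dt)y=0$, where

$$P(\lambda)=\begin{bmatrix}\lambda^2+1&-\lambda&0\\\lambda-1&\lambda^2-1&-\lambda\\1&\lambda+1&\lambda^2+1\end{bmatrix}.$$

Let $\chi(\lambda)=\lambda^3+\lambda^2+2\lambda+1$, whose roots have negative real parts. The second row of $P$ minus $(\lambda-1)$ times the third is $(0,0,\chi(-\lambda))$, and $\det P=-\chi(\lambda)\chi(-\lambda)$. So $H(Q\Gamma)$ has three eigenvalues in each half plane, placed symmetrically as for a Hamiltonian matrix.

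The decaying solutions are given by

$$y_3=0,\qquad y_1=-\dot y_2-y_2,\qquad\chi(d/dt)y_2=0.$$

Thus (1) has no solution unless the third component of $x_0$ is zero. When it is zero, $\ddot y_2(0)$ is a free parameter.

In the remaining examples, (SA) holds, $Q$ is invertible, and only couplings with $H(Q\Gamma)$ hyperbolic are considered.

*Example 2.* Let $B=R=I_n$, and let $A-A^T$ have simple eigenvalues. By Corollary 8, a pair $(\alpha,\beta)$ is attainable exactly when $\alpha+\beta\le n-1$.

*Example 3.* The bound of Corollary 9 is not the only restriction on $(\alpha,\beta)$. Let $n=4$, with controllability indices $(3,1)$, so that $(r_j)=(2,1,1,0,\dots)$. The pair $(\alpha,\beta)=(1,2)$ requires $\alpha_1=\beta_1=\beta_2=1$. Then $\delta_1=\delta_2=0$, which violates (C2).

*Example 4.* The controllability indices alone do not determine the answer. Consider planar agents with drift dynamics $\ddot q=Fq+C\dot q+u$ and $R=I_2$. Then $r_1=r_2=2$ and $\Omega_2=C^T-C$.

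The pair $(\alpha,\beta)=(2,1)$ requires $\alpha_1=\alpha_2=\beta_1=1$. Conditions (C1) and (C2) hold, and level $2$ is $\alpha$-critical. Condition (C3) asks for a line that is not invariant under $\Omega_2$. So this pair is attainable exactly when $C\ne C^T$, that is, when the agents are subject to a gyroscopic force.

## VI. Conclusion

For each plant satisfying (SA) with an invertible state weight, we have determined the defect sequences that a cost coupling can produce without creating imaginary eigenvalues. The classification gives the sharp bound $\alpha+\beta\le n_c-1$ and identifies the plants for which the invariant subspace method needs only an eigenvalue count. For singular $Q$ the conditions remain necessary, but we have not determined which admissible sequences then occur.
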